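\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\LM}{\mathcal{LM}}
\newcommand{\G}{\hat{\mathcal{G}}}
\newcommand{\Rad}{\hat{\mathfrak{R}}}
\newcommand{\f}{\mathbf{f}}

\title{A Short Proof of the Excess Risk Bound for Learning a\\
Hyper-parameter Prediction Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In support/query meta learning, one sample trains the task-specific learners and
a second sample selects the meta-learner. Shu, Meng and Xu bounded the resulting
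excess risk by two Gaussian complexities and a distribution shift term, using a
chain rule built from covering numbers, Dudley's integral and Sudakov minoration.
We give a proof that needs none of these. It uses the basic inequality of
empirical risk minimization once at each level, together with symmetrization,
bounded differences and a Gaussian comparison whose short proof is included. The
leading factor $768\log(4N)$, where $N$ is the number of query samples, becomes
$3$ if the query sets have equal sizes or the complexity weights all tasks
equally. If unequal query sets are pooled, we recover the published inequality up
to an imbalance of $256\log(4N)$, and show that it can fail beyond a constant
multiple of this value. The same argument gives the companion meta-test bound,
with a necessary correction to one constant.
\end{abstract}

\section{Introduction}

A learning method depends on choices made before training, such as a feature
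representation or a hypothesis class. Meta learning makes these choices from
data. In the usual episodic procedure, each training task supplies a support set
and a query set. A candidate meta-learner $h$ configures the learning method, the
method is run on the support sets, and $h$ is scored on the query sets. The basic
statistical question is how much risk is lost by choosing the $h$ with the best
score.

\subsection{Background of the Bound}

\citet{shu2023} study this question in their SLeM (Simulating Learning
Methodology) framework. Their main result, Theorem~2 of that paper, charges the
complexity of the meta-learner class to all query samples together, and the
complexity of each learner to its own support set. Their meta-test guarantee and
their three applications build on it.

The original proof starts from a chain rule for Gaussian complexity, adapted from
\citet{tripuraneni2020}. Dudley's integral turns a Gaussian complexity into
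covering numbers, a Lipschitz condition transfers the covers, and Sudakov
minoration turns them back into a Gaussian complexity. The excess risk is then
cut into five terms, two of which are each cut into three more.

\subsection{Our Contributions}

Write $\f^{S,h}$ for the learners trained on the support data $S$ under $h$. Our
proof varies only one of the two indices at a time. For fixed $h$, the learners
are empirical risk minimizers over a fixed class. Their realized risk and their
expected risk are both near the best risk in that class, and hence near each
other. For fixed $S$, the query losses are the image of the meta-learner class
under a \emph{single} Lipschitz map, so Gaussian comparison applies directly.
This gives the following results.

(1) We prove the meta-training bound in about a page, with no chain rule
(Theorem~\ref{thm:train}, Appendix~\ref{app:train}). Beyond elementary
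probability, only McDiarmid's inequality is quoted without proof. The logarithmic
factor and the diameter term disappear, and the published inequality follows term
by term (Corollary~\ref{cor:published}).

(2) The lemma that handles the support sets also gives the meta-test bound
(Theorem~\ref{thm:test}), so no second error decomposition is needed.

(3) We show by examples that our qualifications to the published statements
cannot be dropped (Proposition~\ref{prop:limits}). They concern the inner learning
rule, severely unbalanced query sets, and the coefficient of the shift term at
test time.

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:theory} states the
results, and Section~\ref{sec:related} credits the ingredients. All proofs of the
bounds and the examples are in the appendices.

\section{The Meta Learning Setting}\label{sec:setting}

We use the setting of \citet{shu2023}, writing $S_t$ and $Q_t$ for their
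$D_t^{tr}$ and $D_t^{val}$. Norms are Euclidean and $[T]=\{1,\dots,T\}$. As in
that paper, the suprema and minimizers that occur are taken to be measurable.

\medskip\noindent\textbf{Training task set.}
Task $t\in[T]$ is a pair $\mu_t=(\mu_t^s,\mu_t^q)$ of distributions on
$\mathcal X\times\mathcal Y$. Tasks come from an environment $\eta$, and we
condition on them. The support sets $S_t\sim(\mu_t^s)^{m_t}$ and query sets
$Q_t\sim(\mu_t^q)^{n_t}$ are all independent. Put $S=(S_t)_t$, $Q=(Q_t)_t$ and
$N=\sum_t n_t$.

\medskip\noindent\textbf{Learner and meta-learner.}
Let $\cF$ be a class of real- or vector-valued predictors, $\ell$ a loss, and
$\cH$ a class of meta-learners. On task $t$, a meta-learner $h$ specifies a class
$\cF_{t,h}\subseteq\cF$, and the learning method $\LM(S_t;h)$ returns a minimizer
of the empirical risk on $S_t$ over that class. For example, $\cF_{t,h}$ may
consist of linear heads on top of a representation $h$. Exact empirical risk
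minimization (ERM) at both levels is the standing convention of
\citet[Section~3.4]{shu2023}. We write
\[
\f^{S,h}=\big(\LM(S_t;h)\big)_{t\in[T]},\qquad
\cF_h=\cF_{1,h}\times\dots\times\cF_{T,h}.
\]

\noindent\textbf{Performance measure.}
Let $Z$ be $S$ or $Q$, with points $(x_{tj},y_{tj})$ and weights $w_t=1/(Tm_t)$ or
$w_t=1/(Tn_t)$, respectively. For $\f=(f_1,\dots,f_T)\in\cF^T$ define
\[
\hat R_Z(\f)=\sum_{t,j}w_t\,\ell(f_t(x_{tj}),y_{tj}),\qquad
R^s(\f)=\E\hat R_S(\f),\qquad R^q(\f)=\E\hat R_Q(\f).
\]
The task-averaged risk of $h$ is $R_{train}(h)=\E_S R^q(\f^{S,h})$, and the two
levels of training are
\begin{equation}\label{eq:erm}
\f^{S,h}\in\arg\min_{\f\in\cF_h}\hat R_S(\f),\qquad
\hat h\in\arg\min_{h\in\cH}\hat R_Q(\f^{S,h}).
\end{equation}
With $R_\nu(f)=\E_{(x,y)\sim\nu}\ell(f(x),y)$, the comparator $h^*$ minimizes
\[
R_\eta(h)=\E_{\mu\sim\eta}\,\E_{D\sim(\mu^s)^m}R_{\mu^q}(\LM(D;h)).
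\]
Our bounds use only that $h^*$ does not depend on the samples. Distribution shift
is measured by
\[
d_\cF(\mu^s,\mu^q)=\sup_{f\in\cF}|R_{\mu^s}(f)-R_{\mu^q}(f)|,\qquad
\bar d=\frac1T\sum_t d_\cF(\mu_t^s,\mu_t^q),
\]
so that $|R^s-R^q|\le\bar d$ on $\cF^T$.

\section{Learning Theory}\label{sec:theory}

\subsection{Preliminaries}

\begin{assumption}[Bounded and Lipschitz loss]\label{ass:loss}
The loss takes values in $[0,B]$ and is $L$-Lipschitz in its first argument.
\end{assumption}

\citet{shu2023} also assume bounded inputs, which we do not need. Below, the
$g_j$ and $g_{tj}$ are independent standard Gaussian vectors. On a sample $D$ with
inputs $x_1,\dots,x_k$, the empirical Gaussian complexity of $\cF$ is
\[
\G_D(\cF)=\E_g\sup_{f\in\cF}\frac1k\sum_{j=1}^k\langle g_j,f(x_j)\rangle .
\]

Let $h_{tj}$ be the output of $h$ attached to the $j$-th query point of task $t$.
It may be $h(x_{tj})$ or a task-level output $h(Q_t)$; the proof is the same.
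Given weights $a_t>0$, put
\[
\G_Q(\cH)=\E_g\sup_{h\in\cH}\sum_{t,j}a_t\langle g_{tj},h_{tj}\rangle,
\qquad \kappa=\max_t\frac{1}{Tn_ta_t}.
\]
Let $L(\cF)$ be a Lipschitz constant of $\f^{S,h}$ with respect to $h$ on the
observed query inputs:
\begin{equation}\label{eq:lip}
\sum_{t,j}a_t^2\,\big\|f_t^{S,h}(x_{tj})-f_t^{S,h'}(x_{tj})\big\|^2
\le L(\cF)^2\sum_{t,j}a_t^2\,\|h_{tj}-h'_{tj}\|^2
\qquad(h,h'\in\cH).
\end{equation}
A constant that works for each task separately works for all weights. The weights
let us treat together the two normalizations that appear in \citet{shu2023}.
\begin{itemize}
\item \emph{Pooled weights} $a_t=1/N$ are those of the general definition in their
Section~3.1. Here $\kappa=N/(T\min_t n_t)$, and \eqref{eq:lip} is their Lipschitz
condition in the empirical $\ell_2$ distance.\footnote{Their formula for this
distance is displayed without the square root, but it is used as the empirical
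$\ell_2$ norm.}
\item \emph{Task weights} $a_t=1/(Tn_t)$ are those used for the composite class in
their Appendix~A.3. Here $\kappa=1$.
\end{itemize}
The two coincide when the $n_t$ are equal, as in their few-shot applications.

\subsection{Meta-Training Stage: The Excess Task-Averaged Risk}

\begin{theorem}\label{thm:train}
Under Assumption~\ref{ass:loss}, for every $\delta\in(0,1)$, with probability at
least $1-\delta$,
\begin{align*}
R_{train}(\hat h)-R_{train}(h^*)\le{}&
3\kappa L\,L(\cF)\,\G_Q(\cH)
+\frac{6L}{T}\sup_{h\in\cH}\sum_{t}\G_{S_t}(\cF_{t,h})+4\bar d\\
&+\frac BT\Bigg(4\sqrt{\sum_t\frac1{n_t}}+6\sqrt{\sum_t\frac1{m_t}}\Bigg)
\sqrt{\frac{\log(2/\delta)}{2}} .
\end{align*}
\end{theorem}

The first three terms pay for selecting the meta-learner, for fitting the
learners, and for the shift. The second involves one $h$ at a time, so in
representation learning it measures the heads rather than the whole composite
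class.

\begin{corollary}[Theorem 2 of \citealp{shu2023}]\label{cor:published}
Let Assumption~\ref{ass:loss} hold and let $\kappa\le256\log(4N)$. The latter is
automatic for task weights, and for pooled weights with equal $n_t$. Then, with
probability at least $1-\delta$,
\begin{equation}\label{eq:published}
\begin{split}
R_{train}(\hat h)-R_{train}(h^*)\le{}&
768L\log(4N)\,L(\cF)\,\G_Q(\cH)+\frac{6L}{T}\sum_t\G_{S_t}(\cF)+4\bar d\\
&+\frac{6B}{T}\sqrt{\sum_t\frac1{n_t}}\sqrt{\frac{\log(2/\delta)}2}
+\frac{6B}{T}\sum_t\sqrt{\frac{\log(2/\delta)}{m_t}}\\
&+\frac{12L\,Dis(Q)}{N^2}\sqrt{\sum_t\frac1{\beta_tT}},
\end{split}
\end{equation}
where $\beta_t=n_tT/N$ and
$Dis(Q)=\sup_{h,h'}\frac1N\sum_{t,j}\|f_t^{S,h}(x_{tj})-f_t^{S,h'}(x_{tj})\|^2$.
\end{corollary}

This follows from Theorem~\ref{thm:train} term by term. All terms are
nonnegative, $3\kappa\le768\log(4N)$, $\cF_{t,h}\subseteq\cF$, and
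$(\sum_t1/m_t)^{1/2}\le\sum_t m_t^{-1/2}$.

\subsection{Meta-Test Stage: The Excess Transfer Risk}

At test time each task $\mu$ carries a support set $S_\mu\sim(\mu^s)^m$, where $m$
is the size used in $R_\eta$. The family $(S_\mu)_\mu$ is jointly measurable and
independent of the meta-training data. The test risk keeps these sets fixed:
\[
R_{test}(h)=\E_{\mu\sim\eta}R_{\mu^q}(\LM(S_\mu;h)).
\]
The two stages are linked by Assumption~3 of \citet{shu2023}.

\begin{assumption}[Task diversity]\label{ass:div}
$R_\eta(\hat h)-R_\eta(h^*)\le
\alpha\big(R_{train}(\hat h)-R_{train}(h^*)\big)+\beta$.
\end{assumption}

\begin{theorem}\label{thm:test}
Under Assumptions~\ref{ass:loss} and~\ref{ass:div}, for every $\delta\in(0,1)$,
with probability at least $1-\delta$,
\begin{align*}
R_{test}(\hat h)-R_{test}(h^*)\le{}&
\alpha\big(R_{train}(\hat h)-R_{train}(h^*)\big)+\beta
+6L\,\E_{\mu\sim\eta}\G_{S_\mu}(\cF)\\
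&+4\,\E_{\mu\sim\eta}d_\cF(\mu^s,\mu^q)+6B\sqrt{\frac{\log(1/\delta)}{2m}} .
\end{align*}
\end{theorem}

Theorem~3 of \citet{shu2023} has the same form, with the average over $\mu$ in the
complexity term left implicit. Its confidence term is the larger
$6B\sqrt{\log(2/\delta)/m}$, and its shift term has coefficient $2$. So we recover
it when there is no shift. When there is shift our coefficient is $4$, and the
next proposition shows that $2$ is not valid in general.

\subsection{Remarks}

\noindent\textbf{The scope of the statements.}
Each qualification made above is forced by an example.

\begin{proposition}\label{prop:limits}
Even with bounded inputs, finite classes and $B=L=L(\cF)=1$:
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:published} can fail if $\LM$ is an arbitrary map
into $\cF$ instead of an ERM rule.
\item[(b)] With pooled weights, \eqref{eq:published} can fail once
$\kappa\ge4000\log(4N)$.
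\item[(c)] Theorem~\ref{thm:test} can fail if the coefficient $4$ is replaced by
any $c<4$, even with the larger confidence term.
\end{enumerate}
\end{proposition}

By (a), the class $\cF_{t,h}$ also cannot be allowed to depend arbitrarily on the
support sample, since every rule is ERM over the singleton containing its output.
By (b), the range of $\kappa$ in Corollary~\ref{cor:published} is optimal up to an
absolute constant. Theorem~\ref{thm:train} itself holds for all sample sizes.

\medskip\noindent\textbf{What has been removed.}
Sudakov minoration is ordinarily deduced from the Sudakov--Fernique comparison.
The original proof therefore already rests on the one Gaussian fact that we use.
Applying that fact directly removes the covers, the packings, the entropy integral
and its truncation, and puts no other tool in their place. On the support side,
the single inequality \eqref{eq:basic} replaces the nested decompositions of both
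stages.

\section{Related Works}\label{sec:related}

\noindent\textbf{Chain rules.}
The Gaussian complexity of a composite class is bounded by \citet{maurer2016chain}
through majorizing measures and by \citet{tripuraneni2020} through chaining.
\citet{chu2023} treat Bernoulli processes. These results allow the outer function
to be chosen after seeing the sample on which it is evaluated. With a
support/query split that freedom is absent, which is why we can do without them.
We know of no proof of the SLeM bound other than the original one.

\medskip\noindent\textbf{Gaussian comparison in learning to learn.}
It is classical that one Lipschitz map increases a Gaussian average by at most its
Lipschitz constant. This was used for learning to learn by \citet{maurer2009}, as
the introduction of \citet{maurer2016chain} explains. The closest argument to ours
is the learning-to-learn analysis of \citet{maurer2016benefit}, which also
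separates the two levels and obtains small explicit constants. It concerns the
environment risk without a support/query split, and its leading term is typically
of order $T^{-1/2}$ rather than $N^{-1/2}$. \citet{hellstrom2022} recover the rates
of \citet{tripuraneni2020} by information-theoretic methods, with other complexity
measures.

\medskip\noindent\textbf{Classical tools.}
Nothing in Appendix~\ref{app:tools} is new. The comparison inequality is due to
\citet{sudakov1971} and \citet{fernique1975}, and the proof we give is that of
\citet{chatterjee2005}. Combining symmetrization and bounded differences to obtain
data-dependent bounds for ERM is standard \citep{bartlett2002,mohri2018}, as is
paying for a shift by a discrepancy \citep{bendavid2010}. Our contribution is the
reduction of the SLeM bounds to these tools, and the examples.

\section{Conclusion}

The SLeM meta-training bound follows from two ordinary ERM arguments, one with the
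meta-learner fixed and one with the support data fixed. The resulting proof is
shorter, gives a sharper bound, and also covers the meta-test stage. Inner rules
other than ERM, such as a few gradient steps, need some further hypothesis by
Proposition~\ref{prop:limits}(a). Algorithmic stability is a natural candidate.

\appendix

\section{Theoretical Tools}\label{app:tools}

\subsection{Bounded Differences and Symmetrization}

We quote the inequality of \citet{mcdiarmid1989}; see also
\citet[Theorem~6.2 and its proof]{boucheron2013}. Let $W$ be a function of
independent variables that changes by at most $c_i$ when the $i$-th variable is
replaced, and let $\E W\le0$. Then, for $\lambda>0$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:mcd}
\E e^{\lambda W}\le e^{\lambda^2\sum_ic_i^2/8},
\qquad\text{and hence}\qquad
\mathbb P\Big(W>\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_ic_i^2}\Big)\le\delta .
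\end{equation}

Put $e_S=R^s-\hat R_S$ and $e_Q=R^q-\hat R_Q$. For $Z\in\{S,Q\}$, a fixed set
$\cA\subseteq\cF^T$ and independent uniform signs $\sigma_{tj}$, let
\[
\Phi_Z(\cA)=\sup_{\f\in\cA}e_Z(\f),\qquad
\Rad_Z(\cA)=\E_\sigma\sup_{\f\in\cA}\sum_{t,j}\sigma_{tj}w_t\,
\ell(f_t(x_{tj}),y_{tj}).
\]
Replacing one point of task $t$ changes each of $e_Z(\f)$, $\Phi_Z(\cA)$ and
$\Rad_Z(\cA)$ by at most $Bw_t$. The same is true of any supremum of such
quantities. If $Z'$ is an independent copy of $Z$, then
\begin{equation}\label{eq:sym}
\E\Phi_Z(\cA)\le\E\sup_{\f\in\cA}\big(\hat R_{Z'}(\f)-\hat R_Z(\f)\big)
\le2\,\E\Rad_Z(\cA).
\end{equation}
The first step is Jensen's inequality. For the second, exchanging corresponding
points of $Z$ and $Z'$ preserves their joint law, so we may multiply each
difference of losses by $\sigma_{tj}$ and then split the supremum.

\subsection{Gaussian Comparison}

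\begin{lemma}\label{lem:compare}
Let $u_i\in\R^k$ and $v_i\in\R^{k'}$, $i\in I$, satisfy
$\|u_i-u_j\|\le\|v_i-v_j\|$ for all $i,j$. For a vector $\sigma$ of independent
uniform signs and a standard Gaussian vector $g'$,
\[
\E\sup_i\langle\sigma,u_i\rangle\le\tfrac32\,\E\sup_i\langle g',v_i\rangle .
\]
\end{lemma}

\begin{proof}
By separability and monotone convergence we may take $I$ finite. Let $g$ be
standard Gaussian in $\R^k$ and independent of $g'$. It has the law of
$(\sigma_r|g_r|)_r$, so Jensen's inequality gives
$\E\max_i\langle\sigma,u_i\rangle\le\sqrt{\pi/2}\,\E\max_i\langle g,u_i\rangle$.
As $\sqrt{\pi/2}<3/2$, it remains to show
$\E\max_i\langle g,u_i\rangle\le\E\max_i\langle g',v_i\rangle$.

For $\lambda>0$ and $\theta\in[0,\pi/2]$ set
\[
X_i=\sin\theta\,\langle g,u_i\rangle+\cos\theta\,\langle g',v_i\rangle,\qquad
p_i=\frac{e^{\lambda X_i}}{\sum_je^{\lambda X_j}},\qquad
\psi(\theta)=\frac1\lambda\,\E\log\sum_ie^{\lambda X_i}.
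\]
We have $\nabla_gp_i=\lambda\sin\theta\sum_jp_ip_j(u_i-u_j)$ and
$\nabla_{g'}p_i=\lambda\cos\theta\sum_jp_ip_j(v_i-v_j)$. Gaussian integration by
parts, followed by symmetrizing in $i$ and $j$, gives
\begin{align*}
\psi'(\theta)
&=\E\sum_ip_i\big(\cos\theta\,\langle g,u_i\rangle
-\sin\theta\,\langle g',v_i\rangle\big)\\
&=\frac\lambda2\sin\theta\cos\theta\;\E\sum_{i,j}p_ip_j
\big(\|u_i-u_j\|^2-\|v_i-v_j\|^2\big)\le0 .
\end{align*}
Thus $\psi(\pi/2)\le\psi(0)$. Since
$0\le\psi(\theta)-\E\max_iX_i\le\lambda^{-1}\log|I|$, letting $\lambda\to\infty$
finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:train}: Meta-Training Stage}\label{app:train}

We first fix the meta-learner and let the support data vary.

\begin{lemma}\label{lem:support}
Fix $h_0\in\cH$. There is a function $W(S)$ with $\E W\le0$, changing by at most
$6B/(Tm_t)$ when a point of $S_t$ is replaced, such that for all $S$ and all
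$h\in\cH$,
\[
R_{train}(h)-R_{train}(h_0)\le R^q(\f^{S,h})-R^q(\f^{S,h_0})+4\bar d
+\frac{6L}{T}\sup_{h'\in\cH}\sum_t\G_{S_t}(\cF_{t,h'})+W(S).
\]
\end{lemma}

\begin{proof}
Let $C(S)=\sup_h\Rad_S(\cF_h)$. For every $\f\in\cF_h$ we have
$\hat R_S(\f^{S,h})\le\hat R_S(\f)$ by \eqref{eq:erm}, so
\begin{equation}\label{eq:basic}
R^q(\f^{S,h})-R^q(\f)\le2\bar d+R^s(\f^{S,h})-R^s(\f)
\le2\bar d+\Phi_S(\cF_h)-e_S(\f).
\end{equation}
Take expectations with $h$ and $\f$ fixed. By \eqref{eq:sym} and $\E e_S(\f)=0$,
we get $R_{train}(h)-R^q(\f)\le2\bar d+2\E C$. This is a deterministic statement
about all $h$ and all $\f\in\cF_h$, so we may substitute $\f=\f^{S,h}$:
\begin{equation}\label{eq:upper}
R_{train}(h)-R^q(\f^{S,h})\le2\bar d+2\E C .
\end{equation}
Next, $R_{train}(h_0)$ is an average of values of $R^q$ on $\cF_{h_0}$. Hence some
fixed $\f^\circ\in\cF_{h_0}$ has $R^q(\f^\circ)\le R_{train}(h_0)$, and
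\eqref{eq:basic} gives
\begin{equation}\label{eq:lower}
R^q(\f^{S,h_0})-R_{train}(h_0)\le2\bar d+\Phi_S(\cF_{h_0})-e_S(\f^\circ).
\end{equation}
Add \eqref{eq:upper} and \eqref{eq:lower}. The right-hand sides sum to
$4\bar d+4C(S)+W(S)$, where
\[
W(S)=\Phi_S(\cF_{h_0})-e_S(\f^\circ)+2\E C-4C(S).
\]
By \eqref{eq:sym}, $\E W\le0$. Replacing a point of $S_t$ changes $W$ by at most
$(1+1+4)B/(Tm_t)$.

It remains to bound $4C(S)$. Apply Lemma~\ref{lem:compare} on the support points to
\[
u_\f=\big(w_t\,\ell(f_t(x_{tj}),y_{tj})\big)_{t,j},\qquad
v_\f=\big(Lw_t\,f_t(x_{tj})\big)_{t,j}\qquad(\f\in\cF_h).
\]
The Gaussian supremum over the product $\cF_h$ splits over the tasks, so
$4\Rad_S(\cF_h)\le\frac{6L}{T}\sum_t\G_{S_t}(\cF_{t,h})$ for every $h$.
\end{proof}

We now fix the support data and let the meta-learner vary.

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Condition on $S$. Then $\cA=\{\f^{S,h}:h\in\cH\}$ is a fixed set, and the law of
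$Q$ is unchanged. By the choice of $\hat h$ in \eqref{eq:erm},
\begin{equation}\label{eq:query}
R^q(\f^{S,\hat h})-R^q(\f^{S,h^*})\le\Phi_Q(\cA)-e_Q(\f^{S,h^*})
=2\Rad_Q(\cA)+V,
\end{equation}
where the equality defines $V$. By \eqref{eq:sym}, $\E[V\mid S]\le0$. Replacing a
point of $Q_t$ changes $V$ by at most $(1+1+2)B/(Tn_t)$.

On the query points put
\[
u_h=\big(w_t\,\ell(f_t^{S,h}(x_{tj}),y_{tj})\big)_{t,j},\qquad
v_h=\kappa L\,L(\cF)\,\big(a_th_{tj}\big)_{t,j}\qquad(h\in\cH).
\]
Since $w_t\le\kappa a_t$, Assumption~\ref{ass:loss} and \eqref{eq:lip} give
$\|u_h-u_{h'}\|\le\|v_h-v_{h'}\|$. Lemma~\ref{lem:compare} then yields
\begin{equation}\label{eq:querycomplexity}
2\Rad_Q(\cA)\le3\kappa L\,L(\cF)\,\G_Q(\cH).
\end{equation}
Insert \eqref{eq:query} and \eqref{eq:querycomplexity} into
Lemma~\ref{lem:support} with $h_0=h^*$ and $h=\hat h$. This bounds the excess risk
by the first three terms of the theorem plus $V+W$. By \eqref{eq:mcd}, applied
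conditionally on $S$ in the case of $V$, each of the inequalities
\[
V\le\frac{4B}T\sqrt{\sum_t\frac1{n_t}}\sqrt{\frac{\log(2/\delta)}2},\qquad
W\le\frac{6B}T\sqrt{\sum_t\frac1{m_t}}\sqrt{\frac{\log(2/\delta)}2}
\]
fails with probability at most $\delta/2$. A union bound completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}: Meta-Test Stage}

\begin{proof}
Condition on the meta-training data, so that $\hat h$ is fixed. For a task $\mu$
let
\begin{align*}
\Delta_\mu&=R_{\mu^q}(\LM(S_\mu;\hat h))-R_{\mu^q}(\LM(S_\mu;h^*)),\\
Y_\mu&=\Delta_\mu-\E_{S_\mu}\Delta_\mu-4d_\cF(\mu^s,\mu^q)-6L\,\G_{S_\mu}(\cF).
\end{align*}
Apply Lemma~\ref{lem:support} to the single task $\mu$, this time with
$h_0=\hat h$ and $h=h^*$. After rearranging, it says $Y_\mu\le W(S_\mu)$. So
\eqref{eq:mcd} gives $\E e^{\lambda Y_\mu}\le e^{\lambda^2(6B)^2/(8m)}$ for all
$\lambda>0$. By Jensen's inequality the same bound holds for
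$Y=\E_{\mu\sim\eta}Y_\mu$. Markov's inequality, optimized over $\lambda$, now gives
$Y\le6B\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$. Finally,
\[
\E_{\mu\sim\eta}\Delta_\mu=R_{test}(\hat h)-R_{test}(h^*),\qquad
\E_{\mu\sim\eta}\E_{S_\mu}\Delta_\mu=R_\eta(\hat h)-R_\eta(h^*),
\]
and Assumption~\ref{ass:div} bounds the second quantity.
\end{proof}

\section{Proof of Proposition~\ref{prop:limits}}

These examples are not used in the proofs above. In all of them the labels are
$0$, the predictors take values in $[0,1]$, and
$\ell(\hat y,y)=\min\{|\hat y-y|,1\}$. The loss of $f$ at $x$ is thus $f(x)$, and
$B=L=1$. A finite class of $M$ functions with values in $[0,1]$ has Gaussian
complexity at most $\sqrt{2\log M/k}$ on $k$ points. Since $Dis(Q)\le1$, the last
term of \eqref{eq:published} is at most $12N^{-3/2}$. We write $x_1$ for the first
input of a support set.

\begin{proof}[Proof of (a)]
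Let $T=1$ and let $\eta$ be concentrated on one task, whose support and query
inputs are uniform on $\{0,1\}$. Let $\cH=\{h_0,h_1\}$ with $h_i\equiv i$, and let
$\cF$ consist of the constants $0,\frac14,1$. Set $\LM(S;h_0)\equiv\frac14$ and
$\LM(S;h_1)\equiv x_1$. Then \eqref{eq:lip} holds with $L(\cF)=1$. The risks of
$h_0$ and $h_1$ are $\frac14$ and $\frac12$, so $h^*=h_0$. With probability
$\frac12$ we have $x_1=0$, in which case $\hat h=h_1$ and the excess risk is
$\frac14$. For fixed $\delta<\frac12$, the right-hand side of
\eqref{eq:published} tends to $0$ as $m_1,n_1\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $T=2$, $n_1=n$ and $n_2=N-n\ge n$, so that $\kappa=N/(2n)$. In task~1 all
inputs are uniform on $[2n]$, and in task~2 all inputs equal $0$. Thus $\bar d=0$.
Let $\eta$ be uniform on these two tasks. Let $\cH=\cF$ consist of
$\frac14\mathbf 1_{[2n]}$ and the indicators of the $n$-element subsets of $[2n]$.
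Take $\cF_{t,h}=\{h\}$ and $h_{tj}=h(x_{tj})$, so that $L(\cF)=1$.

The function $h^*=\frac14\mathbf 1_{[2n]}$ has true and empirical risk $\frac18$,
and every indicator has true risk $\frac14$. The query data miss at least $n$
points of $[2n]$, so some indicator has empirical risk $0$. Hence $\hat h$ is
always an indicator, and the excess risk is always $\frac18$.

Only $n$ query points contribute to the pooled complexity, so
$\G_Q(\cH)\le n/N=1/(2\kappa)$. Take any $N$ with $\kappa\ge4000\log(4N)$. The
first term of \eqref{eq:published} is then at most $0.096<\frac18$. The other terms
become arbitrarily small if we take first $n$ and then $m_1,m_2$ large. So
\eqref{eq:published} fails surely, given the tasks. If the tasks are drawn from
$\eta$, this ordered pair has probability $\frac14$, which suffices for
$\delta<\frac14$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $T=1$ and $m_1=m$, and let $\eta$ be concentrated on one task. Then
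$R_\eta=R_{train}$, so Assumption~\ref{ass:div} holds with $\alpha=1$ and
$\beta=0$. Fix $\varepsilon\in(0,\frac12)$. A support input equals $1$ with
probability $2\varepsilon$ and $2$ otherwise, and all query inputs equal $0$. Write
$(b,b')$ for the predictor with value $b$ on $\{1,2\}$ and $b'$ at $0$. With
$\cH=\{h_0,h_1\}$ as in (a), define
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
& x_1=1 & x_1=2\\ \hline
\LM(S;h_0) & (\frac14,\,0) & (\frac14,\,\frac12)\\
\LM(S;h_1) & (\frac34-\varepsilon,\,1-\varepsilon)
& (\frac34-\varepsilon,\,\frac12-\varepsilon)
\end{array}
\]
Let $\cF$ consist of these four predictors, and $\cF_{1,h}$ of the two in the row
of $h$. The predictors in a row have equal support loss, so $\LM$ is an ERM rule.
Also $d_\cF(\mu^s,\mu^q)=\frac14$, $R_\eta(h_0)=\frac12-\varepsilon$ and
$R_\eta(h_1)=\frac12$, so $h^*=h_0$.

With probability $2\varepsilon(1-2\varepsilon)$, the training support set begins
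with $2$ and the test support set begins with $1$. Then $\hat h=h_1$ and
$R_{test}(\hat h)-R_{test}(h^*)=1-\varepsilon$. The bound with coefficient $c$
tends to $\varepsilon+c/4$ as $m\to\infty$. It therefore fails for large $m$
whenever $2\varepsilon<1-c/4$ and $\delta<2\varepsilon(1-2\varepsilon)$.
\end{proof}

\end{document}
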